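# Does Greedy Lexicographic Max-Ordering Need to Sort? Comparison Bounds for the Mutex Watershed and for Binary Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy algorithms for lexicographic max-ordering begin by sorting $m$ constraints, although at most $m$ bits describe their output. We ask whether the sort is necessary. We assume that the values are distinct and accessed only through pairwise comparisons, and we count only these comparisons. Two instances of the same greedy pattern give opposite answers. The mutex watershed of any graph with $m$ edges can be determined by an always correct randomized algorithm with $O(m(\log\log m)^2)$ expected comparisons. This is within a factor $O((\log\log m)^2)$ of optimal in the worst case, but it is not a bound on running time. In contrast, the binary labeling computed by the Malmberg–Ciesielski algorithm requires $\Omega(m\log m)$ expected comparisons in the worst case. This holds even on graphs of maximum degree three, and even if an error probability of $1/3$ is allowed.

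**Keywords** Lexicographic max-ordering · Mutex watershed · Binary labeling · Comparison complexity

## 1 Introduction

A recent article [1] identifies a greedy pattern shared by watershed cuts [3], the mutex watershed [4] and the Malmberg–Ciesielski labeling algorithm [5]. Constraints are visited from the most costly to the least costly, and each is kept if it is compatible with those kept before. When the values are distinct, the result is optimal for lexicographic max-ordering (Lex-MO).

The pattern uses the full order of its $m$ constraints, about $m\log m$ bits of information, to make only $m$ binary decisions. For watershed cuts the full order is unnecessary: they come from minimum spanning forests [3], which can be found with $O(m)$ expected comparisons [7]. The other two problems lack this matroid structure, and reversing one decision can change many later ones. We ask how much of the order they need.

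We show that the mutex watershed needs only $O(m(\log\log m)^2)$ expected comparisons (Theorem 5.1). The implementations in [4, 6] sort the edges or use a priority queue, and we know of no earlier bound below $O(m\log m)$. Our algorithm is obtained from a minimax argument, and we do not claim that it can be run efficiently.

We also show that binary labeling needs $\Omega(m\log m)$ comparisons in the worst case (Theorem 6.1), so that here sorting is asymptotically optimal. Counting outputs gives only $\Omega(m)$, and we know of no earlier superlinear bound.

Sections 2–4 set up the model and our tools. Sections 5 and 6 prove the main results, following the two case studies of [1].

## 2 Greedy Lex-MO Optimization and Comparisons

### 2.1 The Greedy Pattern

A solution is *Lex-MO optimal* if its criterion values, listed in non-increasing order, form a lexicographically smallest list [2]. In the pattern of [1], a *constraint* excludes a set of solutions on which one criterion has a given value. The constraints are scanned by decreasing value. A constraint is accepted if some solution satisfies it together with all constraints accepted earlier.

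We assume that the $m$ values are distinct. We write $a\prec b$, and call $a$ *earlier* than $b$, if $a$ has the larger value. Logarithms are binary, and $m$ is assumed to be sufficiently large.

### 2.2 Comparison Complexity

An algorithm knows the graph and the meaning of each constraint. It learns about $\prec$ only by comparing two constraints. All other computation is free. The *cost* of a randomized algorithm is its expected number of comparisons on the worst order.

We use the minimax principle [14]. Suppose that for every distribution $\mu$ on orders there is an always correct deterministic algorithm making at most $B$ comparisons in expectation under $\mu$. Then there is an always correct randomized algorithm of cost at most $B$.

**Table 1** Worst-case cost for $m$ distinct values

| Problem | Upper bound | Lower bound |
|---|---|---|
| Seeded watershed cut | $O(m)$ [3, 7] | $\Omega(m)$ |
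| Mutex watershed | $O(m(\log\log m)^2)$ (Theorem 5.1) | $\Omega(m)$ |
| Binary labeling | $O(m\log m)$ [5] | $\Omega(m\log m)$ (Theorem 6.1) |

### 2.3 A Brief Discussion of Earlier Techniques

Fredman [8] used weighted searches to sort with $\log W+2m$ comparisons when only $W$ orders are possible. The set maxima problem asks for the maximum of each of $m$ given subsets of $m$ items. It has only $2^{O(m)}$ answers, by a counting argument of Fredman reported in [9], and it can be solved with $O(m)$ expected comparisons [10]. A recent deterministic algorithm [11] uses $O(m\log\log m)$ comparisons, by learning the outcome of a recursive plan of median cuts that has few possible outcomes.

The simulation in Section 4 is a tool in this tradition. We prove the form we need and claim no priority for it. It is useful only once one has an algorithm whose comparison outcomes have small entropy. Constructing such an algorithm for the mutex watershed is the main work of Section 5. There we evaluate greedy decisions by recursion on earlier ones, as in Nguyen and Onak [13]. Section 6 uses graphs with unique paths of the kind introduced by Hesse [12].

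## 3 Preliminaries: Histories and Entropy

Fix a distribution $\mu$ on orders. The *history* of a deterministic algorithm is the list of comparisons made so far, with their outcomes. The final history is the *transcript*. We write $\Pr_*$, $H_*$ and $I_*$ for probability, entropy and mutual information given the current history. An algorithm designed for $\mu$ may use these quantities.

Our algorithms never repeat a comparison, and they finish by sorting if the history ever has probability zero. They therefore make at most $m^2$ comparisons on any order. Hence we may *discard* a set of orders of probability at most $m^{-2}$, and design the algorithm for the conditioned distribution. This costs at most one additional expected comparison.

We use three standard facts. Here $D(\cdot\|\cdot)$ is relative entropy.

**(F1)** Let $X$ range over the outcomes of the successive comparisons, or of successive batches of comparisons. By the chain rule, the transcript has entropy $\mathbb E\sum H_*(X)$. Also, $\mathbb E\sum I_*(X;Y)\le H(Y)$ for every function $Y$ of the order.

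**(F2)** Suppose that an action is taken only when an associated event has current probability at least $p$. Then the expected number of actions whose events hold is at least $p$ times the expected number of actions. The actions may be counted with nonnegative weights determined by the history.

**(F3)** If an event $A$ is determined by $Y$, then
$$I(X;Y)\ \ge\ \Pr(A)\,D(\text{law of }X\text{ given }A\ \|\ \text{law of }X).$$

## 4 Simulating Algorithms of Low Entropy

An algorithm may make very many comparisons whose outcomes are nearly predictable. The next result lets us pay mainly for their entropy.

**Proposition 4.1** *Let $T$ be a deterministic algorithm on $m$ items whose transcript has entropy $H_T$ under $\mu$. There is a deterministic algorithm that finds the transcript of $T$ on every order, and makes $O(H_T+m(\log\log m)^2)$ comparisons in expectation under $\mu$.*

### 4.1 Buckets and Intervals

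Let $k=\lceil3\log^2m\rceil$. A random set of $\lceil m/\log m\rceil$ *pivots* misses $k$ given items with probability at most $m^{-3}$. We can therefore fix the pivots so that, after discarding orders, every $k$ consecutive items include a pivot. The conditioning at most doubles $H_T$. Sorting the pivots takes $O(m)$ comparisons.

The *bucket* $\beta(c)$ of an item $c$ is the number of pivots $p\preceq c$. Each bucket has at most $k$ items, and one comparison decides whether $\beta(c)\ge j$.

Regard the buckets as elements of $\{0,\dots,2^\Delta-1\}$, where $\Delta=\lceil\log m\rceil$. A dyadic interval of length $2^i$ has *height* $i$. Let $G$ be the graph of all pairs compared by $T$ on the actual order. Let $G[I]$ be the subgraph induced by the items with bucket in $I$.

Define $J_c$ as the largest dyadic interval containing $\beta(c)$ such that the component of $c$ in $G[J_c]$ has at most $k$ items. Then
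$$ab\in G\quad\Longrightarrow\quad J_a=J_b\ \text{ or }\ J_a\cap J_b=\emptyset. \tag{1}$$
Indeed, if $J_b\subseteq J_a$, then $b$ lies in the component of $a$ in $G[J_a]$, and so $J_b\supseteq J_a$.

**Lemma 1** *The family $J=(J_c)_c$ has entropy $O(H_T+m\log\log m)$.*

*Proof* Fix the transcript of $T$. It determines $G$ and the orientation of $G$ by $\prec$. We show that only $2^{O(m\log\log m)}$ families $J$ are possible.

Let $x(c)$ be the integer whose ternary digits are the binary digits of $\beta(c)$. Give an edge $a\prec b$ the length $x(b)-x(a)$. Its ends have buckets in a common dyadic interval of height $i$ exactly when its length is less than $3^i/2$. Let $F$ be the first minimum spanning forest of $G$ in a fixed enumeration of the spanning forests. Then $F[I]$ and $G[I]$ have the same components for every dyadic $I$.

The length of a spanning forest is $\sum_c d(c)x(c)$, where $d$ is its indegree minus its outdegree. Thus $F$ is the first forest with its vector $d$, and is determined by $d$. Since $\sum_c|d(c)|\le2m$, there are $2^{O(m)}$ possibilities for $F$.

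Call a component of some $G[I]$ *large* if it has more than $k$ items. Any two large components are nested or disjoint. Choose a *landmark* in each inclusion-minimal one. There are at most $m/k$ landmarks, and each large component contains one.

Scan the edges of $F$ by increasing length, and keep each edge unless it would connect two landmarks. Call the resulting forest $F'$. During this scan, a tree without a landmark has lost no incident edge. Hence each item of a large component is connected in $F'$ to exactly one landmark, and that landmark lies in the same component.

If $J_c$ is not the whole range, the component of $c$ in the parent interval of $J_c$ is large. The parent therefore contains the bucket of the landmark connected to $c$. So $J$ is determined by the following data:

- $F'$ and the set of landmarks;
- the buckets of the landmarks;
- the height of each $J_c$, and which child of its parent it is.

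These have at most $2^{O(m)}\cdot2^{\Delta m/k}\cdot(2\Delta+2)^m$ values. ∎

### 4.2 The Simulation

*Proof of Proposition 4.1* For each item $c$, maintain an interval $K_c$ known to contain $\beta(c)$, initially the whole range. Before answering each comparison requested by $T$, shrink these intervals by *probes*, as follows.

Let $\ell$ and $\ell'$ be the left ends of $K_c$ and $J_c$. If $\Pr_*(\ell<\ell')>1/8$, let $\theta$ be a median value of $\ell'$ given $\ell<\ell'$. Ask whether $\beta(c)\ge\theta$, and update $K_c$. Treat right ends symmetrically. Each probe shrinks an interval. When no probe applies, $\Pr_*(K_c\subseteq J_c)\ge3/4$ for every $c$.

To count the probes, let $A=\{\ell<\ell'\le\theta\}$ and $B=\{\ell'\ge\theta\}$. Both events have probability at least $1/16$, and on $B$ the answer is yes. There are two cases.

1. $\Pr_*(A\text{ and yes})\ge1/32$. On this event the left end of $K_c$ reaches $\ell'$ for the first time, which happens at most once per item. By (F2), there are $O(m)$ such probes in expectation.
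2. Otherwise $\Pr_*(\text{no})\ge1/32$. By (F3) applied to $B$, the answer has mutual information at least $1/512$ with $J$. By (F1), there are $O(H(J))$ such probes in expectation.

Now let $T$ request the comparison of $a$ and $b$. If $K_a$ and $K_b$ are disjoint, the answer is known. Otherwise, by (1), the event
$$J_a=J_b\supseteq K_a\cup K_b \tag{2}$$
has current probability at least $1/2$. Let $i_0$ be the height of the smallest dyadic interval containing $K_a\cup K_b$. Let $i_1\ge i_0$ be the largest height of $J_a$ that has positive current probability.

Fix a balanced binary search tree on the keys $0,\dots,\Delta$. Let $i$ be the key in $[i_0,i_1]$ nearest its root. It is an ancestor of every key in that range, where a key counts as its own ancestor. Let $N$ be the dyadic interval of height $i$ containing $K_a\cup K_b$.

Each dyadic interval keeps its own family of disjoint sorted lists. *Enroll* $a$ and $b$ at $N$ as singleton lists, unless they are already enrolled there. Then merge their lists if these differ. This answers the request.

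The merged list consists of items known to have buckets in $N$, connected by requests of $T$. For some order consistent with the history, $J_a$ has height $i_1$ and hence contains $N$. The list therefore has at most $k$ items. Lists of lengths $x$ and $y$ can be merged with $O(\log\binom{x+y}{x})$ comparisons [15]. These costs telescope to $O(\log k)$ per enrollment.

Finally, suppose that $c\in\{a,b\}$ is enrolled at $N$. On the event (2), the height of $N$ is an ancestor of the height of $J_c$ in the search tree. Only $O(\log\Delta)$ dyadic intervals containing $\beta(c)$ have such a height. By (F2), the expected number of enrollments is $O(m\log\Delta)$.

The total expected cost is $O(m+H(J)+m\log\Delta\log k)$, and Lemma 1 completes the proof. ∎

## 5 Case Study 1: The Mutex Watershed Does Not Need to Sort

Let $(V,E)$ be a graph with $m$ edges, each attractive or repulsive. Parallel edges are allowed, and we ignore loops and isolated vertices.

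We use the cluster form of the mutex watershed [4]. Start with singleton clusters and scan the edges in the order $\prec$. An attractive edge between two different clusters merges them, unless an earlier repulsive edge joins the same two clusters. In that case it is *blocked*. Two clusters joined by a scanned repulsive edge stay apart forever. Let $P$ be the final partition. It is Lex-MO optimal for the correlation clustering criteria [1, Corollary 5.3].

**Theorem 5.1** *For every graph with $m$ attractive and repulsive edges, there is an always correct randomized algorithm that determines $P$ with $O(m(\log\log m)^2)$ expected comparisons, for every assignment of distinct weights.*

On $m/3$ disjoint triangles, each with one repulsive edge, there are $3^{m/3}$ possible outputs. So $\Omega(m)$ comparisons can be necessary.

To prove the theorem, we choose a few seed vertices. Once the final partition of the seeds is known, all decisions can be made by local comparisons. We make a decision ahead of its turn only if it is likely to agree with that partition. If a doubtful decision turns out to be the next one due, we learn something about the partition, and this cannot happen often.

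### 5.1 Seeds and Roots

Fix $\mu$, and put
$$K=\log^5m,\qquad k=\lceil4K\log m\rceil,\qquad\eta=1/\log^2m.$$
The *volume* of a vertex set is the sum of its degrees. Make each vertex $v$ a *seed* independently with probability $\min(1,\deg(v)/K)$. A cluster is *free* if it contains no seed, and *seeded* otherwise.

The expected number of seeds is at most $2m/K$. Fewer than $4m$ clusters occur during a scan, and one of volume above $k$ is free with probability at most $e^{-k/K}\le m^{-4}$. By Markov's inequality, we can fix a seed set $S$ with $|S|\le6m/K$ such that, after discarding orders, every free cluster has volume at most $k$.

Let $Q^*$ be the restriction of $P$ to $S$. Then
$$H(Q^*)\le|S|\log|S|=O(m/\log^4m). \tag{3}$$
From now on, $Q$ denotes a partition of $S$ that refines $Q^*$. Let $M_Q$ be the scan in which the classes of $Q$ are merged before the first edge is read.

**Lemma 2** *At each moment, the partition of $M_Q$ is obtained from that of the ordinary scan by merging the classes of $Q$. In particular, $M_Q$ ends with $P$.*

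*Proof* Assume this holds just before an attractive edge $e$. Then both current partitions refine $P$.

If $P$ separates the ends of $e$, then $e$ is blocked in the ordinary scan. The same repulsive edge blocks it in $M_Q$.

Otherwise, $e$ is not blocked in the ordinary scan. A repulsive edge blocking it in $M_Q$ would join two different current clusters of the ordinary scan, so $P$ would separate its ends. But both its ends would lie in the class of $P$ containing $e$, a contradiction. Thus the ends of $e$ are together afterwards in both scans. ∎

We call a merge of two free clusters a *union*, a merge of a free and a seeded cluster an *attachment*, and a merge of two seeded clusters a *bridge*. We use the same names for the edges that cause them.

Each seed is its own *root*. At an attachment, the vertices of the free cluster receive the root of the other end of the attaching edge. Roots never change. The *state* of a vertex is its root if it has one, and its free cluster otherwise. By Lemma 2, unions, attachments and states are the same in every $M_Q$. The scan $M_{Q^*}$ has no bridge.

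The maximal free clusters that occur are called *blocks*. They partition $V\setminus S$. Define a graph $\Lambda$ on $E$ by joining $e$ to every other edge that meets a block containing an end of $e$, or meets a block adjacent to such a block. Then $\Lambda$ has at most $k(2k+2)m\le4k^2m$ edges.

Let $Y$ consist of $Q^*$, the blocks, and the orientation of $\Lambda$ by $\prec$. The blocks are determined by the set of unions, which has at most $2^m$ values. An acyclic orientation is determined by its outdegrees, by repeatedly removing a sink. So $\Lambda$ has at most $\binom{4k^2m+m}{m}$ acyclic orientations, and
$$H(Y)=O(m\log k)=O(m\log\log m). \tag{4}$$

### 5.2 Local Evaluation

Algorithm 1 evaluates one edge by recursion on earlier edges. All unspecified choices follow a fixed enumeration. The algorithm also emits *records*. A record consists of an edge, a pair of seeds and a sign.

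```text
Algorithm 1: Local evaluation relative to Q

State(v, e):                       // the state of v just before e
  if v is a seed, return root v
  U ← {v}
  while some unexamined attractive edge f ≠ e has an end in U:
      examine f by comparing it with e
      if f ≺ e:
          call Eval(f)
          if it reports a union, add both ends of f to U
          if it reports an attachment with root s, return root s
  return free cluster U

Eval(e):
  compute State(·, e) for both ends of e
  if both ends have roots, s and s':
      emit (e; s, s'), positive if e is attractive, else negative
      return "nothing"
  if e is repulsive, or its ends are in one free cluster:
      return "nothing"
  write e = uv, with u in a free cluster U
  for each repulsive edge f = xz with x ∈ U and z ∉ U:
      compare f with e; if f ≺ e, compute State(z, e)
  if some z so computed is in the free cluster of v, or
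     z and v have roots in the same class of Q:
      return "nothing"
  if v is free, return "union"
  let s be the root of v
  for each such f ≺ e whose end z has a root s':
      emit the negative record (e; s, s')
  return "attachment with root s"
```

By induction along $\prec$, these routines describe the scan obtained from $M_Q$ by suppressing all bridges. Indeed, State explores the unions earlier than $e$ that are connected to $v$. The vertex $v$ has a root exactly when an earlier attachment meets the explored set, and any such attachment reports that root. Eval then applies the merging rule.

We write $\mathrm{Eval}_Q(e)$ to show the dependence on $Q$. The *records of $e$* are those emitted by the outermost call. They are *true* if they are the ones obtained with $Q=Q^*$.

An execution, or an initial part of one, is *sound* if $Q^*$ separates the two seeds of every record it has emitted at an attachment. Recursive calls are included here.

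**Lemma 3**

1. *A sound initial part of $\mathrm{Eval}_Q(e)$ is also an initial part of $\mathrm{Eval}_{Q'}(e)$, for every $Q'$ between $Q$ and $Q^*$. If it stops at a request for a comparison, the requested pair is an edge of $\Lambda$.*
2. *If no bridge of $M_Q$ is earlier than $e$, the whole execution of $\mathrm{Eval}_Q(e)$ is sound.*

*Proof* The partition $Q$ is consulted only to test whether some $z$ has its root in the class of the root of $v$. If the test succeeds for $Q$, it succeeds for $Q'$. If it fails, an attachment is reported, and soundness says that it also fails for $Q^*$, hence for $Q'$. So the executions agree. The execution for $Q^*$ follows $M_{Q^*}$, so each of its sets $U$ lies in a block. All its comparisons are therefore edges of $\Lambda$.

In the second statement, all reported attachments occur in $M_Q$ before any bridge. A record emitted at one of them identifies two different clusters that are then joined by a scanned repulsive edge. They stay apart, so $Q^*$ separates the two seeds by Lemma 2. ∎

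We sort records into *groups* according to the pair of classes of $Q$ containing their seeds. Records with both seeds in one class are ignored. Records are ordered by their edges. All records of one edge have the same sign, and ties between them are broken in a fixed way.

**Lemma 4** *There are at most $m$ true records. The scan $M_Q$ has a bridge if and only if some group of true records begins with a positive record. In that case, the earliest such record belongs to the first bridge.*

*Proof* An attractive edge gives at most one positive record. A repulsive edge gives rise to at most one negative record, at the first moment when it has been scanned and both its ends have roots. It does give such a record if these roots differ.

Until the first bridge, the seeded clusters of $M_Q$ correspond to the classes of $Q$. An attractive edge joins two of them exactly when it has a positive record in their group. It is blocked exactly when that group has an earlier negative record. The first bridge thus belongs to the earliest positive record that is not preceded by a negative record of its group. That record begins its group. ∎

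### 5.3 An Algorithm of Low Entropy

Algorithm 2 maintains $Q$ and a set $R$ of *registered* edges, whose executions are complete. It stores the records of these edges. It also knows the earliest stored record of each group, called the *leader*.

For $e\notin R$, the *pending execution* is the longest initial part of $\mathrm{Eval}_Q(e)$ that uses only comparisons already made. Given the history, its soundness depends only on $Q^*$. Call $e$ *trusted* if its pending execution is sound with current probability at least $1-\eta$.

A *search* finds the earliest edge of a set by scanning the set and keeping the earliest edge seen. In a random scanning order, the kept edge changes at most $\ln m$ times in expectation. We choose a scanning order that achieves this under the current distribution. The positions of the changes determine all outcomes, so the outcomes of one search have entropy $O(\log^2m)$.

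```text
Algorithm 2: Mutex watershed with a low-entropy transcript

Q ← the partition of S into singletons;  R ← ∅
repeat:
  1. while some e ∉ R is trusted:
         if its pending execution is incomplete,
             make the comparison that it requests
         else add e to R, and store its records,
             comparing each with the leader of its group
  2. Z ← (E \ R) ∪ {edges of positive leaders}
     if Z = ∅, return the partition generated by Q and
         all reported unions and attachments
     search for the earliest edge e₀ of Z
  3. if e₀ ∈ R:
         merge the two classes of Q named by its record
         remove from R every edge whose execution changes,
             and delete its records
         search for the leader of each old group that lost a record
         when two groups coalesce, compare their leaders
```

Detecting a changed execution requires no comparison, since the first change occurs at a test involving $Q$.

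**Lemma 5** *Algorithm 2 keeps $Q$ a refinement of $Q^*$, terminates, and returns $P$. In step 2, no bridge of $M_Q$ is earlier than $e_0$.*

*Proof* Assume that $Q$ refines $Q^*$. By Lemma 3, a registered edge with no earlier bridge has its true records stored.

Suppose that $M_Q$ has a first bridge $g$. If $g\notin R$, then $g\in Z$. If $g\in R$, its record is a positive leader by Lemma 4, so again $g\in Z$. This proves the last assertion. It also shows that $Z=\emptyset$ only if there is no bridge. In that case all executions are complete and sound, and the output is $P$.

If $e_0\in R$, all earlier edges are registered. Their records, and that of $e_0$, are true. By Lemma 4, $e_0$ is the first bridge, so the new $Q$ still refines $Q^*$.

If $e_0\notin R$, its execution is now known to be sound by Lemma 3. Step 1 therefore makes a new comparison or a registration. Edges leave $R$ only when $Q$ changes, so the algorithm terminates. ∎

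**Lemma 6** *The transcript of Algorithm 2 has entropy $O(m\log\log m)$.*

*Proof* We use (F1) and treat three kinds of comparisons separately.

*Single comparisons with leaders.* An edge registered with a sound execution has true records and is never removed, by Lemma 3. Such registrations contribute at most $m$ records. Apply (F2), weighting each registration by its number of records. In expectation, at most $2m$ records are stored, and at most $2\eta m$ of them come from unsound executions.

Storing a record takes at most one comparison. A comparison between coalescing groups reduces the number of nonempty groups, which grows only when a record is stored. There are thus $O(m)$ of these comparisons in expectation, each of entropy at most one.

*Searches.* Step 3 makes at most one search per deleted record, hence at most $2\eta m$ in expectation. At most $|S|$ searches in step 2 return a registered edge.

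Consider any search in step 2. Let $\nu$ and $\nu'$ be the conditional laws of $Q^*$ before and after it. For $e\notin R$, let $A_e$ be the set of values of $Q^*$ for which the execution pending before the search is sound. No such edge is trusted, so $\nu(A_e)<1-\eta$. If the search returns $e_0\notin R$, then $\nu'(A_{e_0})=1$ by Lemmas 3 and 5. Hence
$$D(\nu'\|\nu)\ge\log\frac1{1-\eta}\ge\eta.$$
The expectation of $D(\nu'\|\nu)$ is the mutual information between the search outcomes and $Q^*$. By (F1), at most $H(Q^*)/\eta$ searches return an unregistered edge, in expectation.

By (3), the expected number of all searches is $O(m/\log^2m)$. Their total entropy is $O(m)$.

*Comparisons requested by pending executions.* Let $X$ be the outcome of one such comparison. Let $A$ be the event that the pending execution is sound, so $\Pr_*(A)\ge2/3$. On $A$, the comparison is a new edge of $\Lambda$. By (F2), there are at most $6k^2m$ such comparisons in expectation.

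Given the history, $A$ is determined by $Q^*$, and on $A$ the outcome is determined by $Y$. Thus
$$I_*(X;Y)\ge H_*(X\mid 1_A)-H_*(X\mid Y)\ge\tfrac23H_*(X\mid A). \tag{5}$$
Let $p\le1/2$ be the probability of the less likely outcome, and let $p_0$ be its probability given $A$. Then $p_0\le3p/2\le1-p/2$. Write $H_2$ for binary entropy. There are three cases.

1. If $p\le k^{-3}$, then $H_*(X)=O(k^{-2})$.
2. If $p_0\ge p/2$, then $H_2(p_0)\ge H_2(p/2)\ge H_2(p)/2$. By (5), $H_*(X)\le3I_*(X;Y)$.
3. Otherwise, $D(p_0\|p)\ge(p-p_0)^2/(2p)\ge p/8$, so (F3) gives $I_*(X;Q^*)\ge p/12$. Since $p>k^{-3}$, we have $H_2(p)=O(p\log k)$. Hence $H_*(X)=O(\log k)\,I_*(X;Q^*)$.

Summing with (F1), these comparisons have total entropy
$$O(m)+3H(Y)+O(\log k)H(Q^*).$$
By (3) and (4), this is $O(m\log\log m)$. ∎

*Proof of Theorem 5.1* For any $\mu$, apply Proposition 4.1 to Algorithm 2. By Lemmas 5 and 6, this determines $P$ on every order, with $O(m(\log\log m)^2)$ comparisons in expectation under $\mu$. The minimax principle gives the theorem. ∎

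## 6 Case Study 2: Binary Labeling Needs to Sort

In binary labeling, each vertex has a unary term with two values, and each edge has a pairwise term with four. Each of the $m=2|V|+4|E|$ values gives a constraint forbidding the corresponding configuration. When the values are distinct, the Lex-MO labeling is unique, and the greedy pattern returns it [5], [1, Corollary 6.3].

**Theorem 6.1** *There are graphs of maximum degree three, with $m$ arbitrarily large, that have the following property. Every randomized comparison algorithm that finds the Lex-MO labeling with probability at least $2/3$, for every assignment of distinct values, has cost $\Omega(m\log m)$.*

We construct $\Omega(m)$ reachability queries in a directed graph whose arcs open at random times. Most queries first succeed at a predictable time, and each of these through a different arc. A correct algorithm must identify many of these arcs, and thereby learns $\Omega(\log m)$ bits about the time of each.

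### 6.1 A Graph with Many Nearly Independent Queries

Let $L$ be a large integer, $r=4L^2$ and $N=Lr^2+1$. The *base graph* has vertices $(i,z)$, with $0\le i\le2L$ and $z\in\mathbb Z_N^4$. For each $v\in\{1,\dots,r\}$ there is an arc from $(i-1,z)$ to $(i,z+\sigma_i(v))$, where
$$\sigma_i(v)=\begin{cases}(v,v^2,0,0)&\text{if $i$ is odd},\\(0,0,v,v^2)&\text{if $i$ is even}.\end{cases}$$
A *line* is a path from layer $0$ to layer $2L$ that uses one value of $v$ on all odd steps and one on all even steps. There are $n=r^2N^4$ lines. A random line contains a given arc with probability $1/(rN^4)$.

**Lemma 7** *A subpath of a line is the only path between its ends. Two different lines share at most one arc.*

*Proof* Suppose that the subpath uses $v$ on its $j$ odd steps, and that another path uses $w_1,\dots,w_j$ there. Then $\sum w_i\equiv jv$ and $\sum w_i^2\equiv jv^2$ modulo $N$. All these numbers lie in $[0,N)$, so they are equal, and $\sum(w_i-v)^2=0$. The same argument applies to the even steps.

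Lines that share two arcs therefore share the subpath containing both. It has an odd and an even step, so it determines the line. ∎

Form a directed graph $\mathcal D$ with a vertex $(x,y)$ for each base vertex $x$ and each *level* $y\in\{0,\dots,2L\}$. Above each base arc $x\to x'$, put all *fixed* arcs $(x,y)\to(x',y)$ and all *timed* arcs $(x,y)\to(x',y+1)$. There are $4L^2rN^4=n$ timed arcs. Fixed arcs are always open. Each timed arc opens at an independent uniform time in $[0,1]$.

A *query* consists of a line $x_0,\dots,x_{2L}$, integers $i,y\in\{0,\dots,L-1\}$, and an integer $h\in\{1,\dots,L\}$. Its source is $(x_i,y)$ and its target is $(x_{i+L},y+h)$. Let $\tau$ be the first time at which the source reaches the target. The arc that opens at time $\tau$ is the *bottleneck* of the query.

By Lemma 7, all paths from source to target lie above the line. Along the line, the levels reachable at time $t$ form an interval in each layer. Its top rises by one in each step with probability $t$, independently. Hence
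$$\Pr(\tau\le t)=\Pr(\mathrm{Bin}(L,t)\ge h).$$
So $\tau$ is distributed as the $h$th smallest of $L$ independent uniform variables. It has mean $h/(L+1)$ and variance at most $1/(4L)$. If $h$ is uniformly random, then $\tau$ is uniform on $[0,1]$.

**Lemma 8** *Two independent uniformly random queries have the same bottleneck with probability at most $17/n$.*

*Proof* For a query $\omega$ and a timed arc $a$, let $\pi_\omega(a,t)$ be the probability that $a$ is the bottleneck, given that it opens at time $t$. This is zero unless $a$ lies above the relevant subpath of the line. There it depends only on $h$, on $t$, and on the layer and level of $a$ relative to the source.

Summing over these relative positions and averaging over $h$ gives the density of $\tau$, which is $1$. A random query places $a$ in a given relative position with probability at most $1/(rN^4L^2)=4/n$, independently of $h$. Therefore
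$$\mathbb E_\omega\,\pi_\omega(a,t)\le4/n.$$

Now let $a$ run from $(x,\ell)$ to $(x',\ell+1)$ and open at time $t$. It is the bottleneck exactly when both of the following hold at time $t$:

- the highest level above $x$ reachable from the source is $\ell$;
- the lowest level above $x'$ from which the target is reachable is $\ell+1$.

Indeed, both sets of levels are intervals. If they meet, a fixed arc bypasses $a$. If they do not meet, a connecting arc must join their nearest ends.

These two conditions involve no arc above $x\to x'$. By Lemma 7, for queries on different lines through $x\to x'$ they involve disjoint sets of timed arcs, and so are independent. The lines coincide with probability $1/n$. The required probability is thus at most
$$\frac1n+\sum_a\int_0^1\Big(\frac4n\Big)^2dt=\frac{17}n.\qquad∎$$

Let $q=\lfloor n/200\rfloor$ and $\delta=L^{-1/4}$, and choose $q$ independent random queries. Call query $j$ *good* if no other chosen query has the same bottleneck, and
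$$\Big|\tau_j-\frac{h_j}{L+1}\Big|\le\delta. \tag{6}$$
By Lemma 8 and Chebyshev's inequality, a query fails to be good with probability at most $17/200+1/(4\sqrt L)\le1/10$. Fix the queries so that the expected number of good ones, over the opening times, is at least $0.9q$.

### 6.2 The Lower Bound

*Proof of Theorem 6.1* For each query $j$, add a vertex $w_j$ joined to its source $s_j$ and its target $t_j$.

To obtain degree three, replace each vertex of $\mathcal D$ by a directed path of fixed arcs, with one path vertex for each incident edge. Incoming arcs and source connections come first on the path. Outgoing arcs and target connections come last. Let $s_j$ and $t_j$ now denote the two neighbors of $w_j$. Reachability from $s_j$ to $t_j$ is unchanged.

The labeling problem on this graph has $m=\Theta(n)$ constraints, and $\log m=O(\log L)$. For an arc $u\to v$, its *implication* is the constraint forbidding the labels $(1,0)$ on $(u,v)$. Let $c_j$ be the constraint forbidding the label $0$ on $w_j$. Given the opening times, order the constraints as follows.

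1. First come the implications of the fixed arcs, and the constraints forbidding $(1,0)$ on $(w_j,s_j)$ and $(1,1)$ on $(w_j,t_j)$.
2. Next come the implications of the timed arcs, in order of opening. Each $c_j$ is inserted directly after the implication of its bottleneck.
3. All other constraints come last.

Remaining choices follow a fixed enumeration.

By induction, the greedy pattern accepts everything in the first two parts except the constraints $c_j$. Indeed, the all-zero labeling satisfies all the accepted constraints. When $c_j$ is reached, the label $1$ on $w_j$ would propagate from $s_j$ to $t_j$, which is forbidden. Thus the output gives every $w_j$ the label $0$.

For a good $j$, exchange $c_j$ with the implication directly before it. Now $t_j$ is not reachable from $s_j$ when $c_j$ is scanned. Give the label $1$ to $w_j$ and to the vertices reachable from $s_j$, and the label $0$ to all others. This satisfies $c_j$ and all constraints accepted before it. So the output now gives $w_j$ the label $1$.

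The two orders differ only in the comparison of the exchanged pair. An algorithm with error probability at most $1/3$ must therefore compare this pair with probability at least $1/3$.

Let $X$ be the number of good queries whose pairs are compared. Then $\mathbb EX\ge0.3q$ and $X\le q$, so $\Pr(X\ge q/10)\ge0.2$. Let $B$ be the cost of the algorithm, and put $d=\lceil10B\rceil$. By Markov's inequality, with probability at least $0.1$ the algorithm makes at most $d$ comparisons and $X\ge q/10$.

Fix the random choices of the algorithm. It has at most $2^d$ transcripts of length at most $d$, and each has at most $2^d$ subsets of comparisons. On the event above, one of these subsets pairs at least $q/10$ constraints $c_j$ with distinct timed arcs whose opening times satisfy (6). The times are independent, so for any fixed subset this has probability at most $(2\delta)^{q/10}$. Averaging over the random choices gives
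$$0.1\le4^d(2\delta)^{q/10}.$$
Hence $d=\Omega(q\log L)$, and $B=\Omega(m\log m)$. ∎

## 7 Conclusions

Algorithms that share the greedy pattern of [1] can need very different amounts of information about their values. For distinct values, the mutex watershed can be determined with $O(m(\log\log m)^2)$ expected comparisons. Lex-MO binary labeling needs $\Theta(m\log m)$ in the worst case. In particular, no comparison-based implementation of the Malmberg–Ciesielski algorithm runs in linear time on all graphs, however quickly it solves its satisfiability problems.

We have not determined whether $O(m)$ comparisons suffice for the mutex watershed. We also leave open whether it has a comparison-based algorithm whose total running time is $o(m\log m)$.
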